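# Minimax Error Bounds for Policy Iteration with Deterministic, Memoryless Linear Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Munos (2003) bounded the asymptotic loss of Approximate Policy Iteration with linear features by a multiple of $\sqrt C\,\varepsilon/(1-\gamma)^2$. The bound assumes that the features fit the value function of every policy to within $\varepsilon$ in a weighted quadratic norm, and that transition probabilities are at most $C$ times a reference distribution.

We determine how far this bound can be improved, by a better analysis or by a better evaluation step. With $N$ states, at most $K$ features and a uniform reference distribution, the best worst-case loss over all deterministic, memoryless evaluation rules is, up to absolute constants,

$$\frac{\sqrt C\,\varepsilon}{1-\gamma}\left(1+\frac{\min\{1,\,KC/N\}}{1-\gamma}\right),$$

provided $\gamma\ge 1/2$, $K\ge 11$ and $30\le C\le N$. Bellman residual minimization attains this rate. The lower bound holds even for rules that know the exact value of the policy they evaluate.

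## 1. Introduction

Let $X$ be the state space of a *Markov Decision Process* (MDP) with $N<\infty$ states and finitely many actions. Action $a$ in state $i$ earns $r(i,a)$ and leads to $j$ with probability $P(i,a,j)$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$ is the *horizon*.

A policy $\pi$, deterministic unless stated otherwise, defines a *chain* $(P^\pi,r^\pi)$ and an operator $T^\pi v=r^\pi+\gamma P^\pi v$, whose fixed point is the value function $V^\pi$. We write $\pi^*$ for an optimal policy, $V^*$ for its value, and $\|f\|_\rho^2=\sum_i\rho(i)f(i)^2$.

Let $[\Phi]$ be the span of at most $K$ features, the columns of a matrix $\Phi$. **Approximate Policy Iteration** (API) starts from a policy $\pi_0$ and alternates two steps:

- *Evaluation*: from the chain of $\pi_k$, compute some $V_k\in[\Phi]$.
- *Improvement*: let $\pi_{k+1}(i)$ maximize $Q_{V_k}(i,a)=r(i,a)+\gamma\sum_jP(i,a,j)V_k(j)$. Ties go to the action of smallest index.

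Munos (2003, Theorem 2) analyzed this scheme under two hypotheses, recalled in Section 2: every $V^\pi$ is within $\varepsilon$ of $[\Phi]$, and $P(i,a,j)\le C\bar\mu(j)$ for a distribution $\bar\mu$. When $V_k$ minimizes a suitably weighted Bellman residual, his result gives

$$\limsup_{k\to\infty}\|V^*-V^{\pi_k}\|_\infty\le 7\sqrt C\,\varepsilon H^2. \tag{1}$$

Later analyses added sampling error and refined the constant $C$, but kept the factor $H^2$ (Antos et al., 2008; Farahmand et al., 2010; Lazaric et al., 2012). One factor $H$ can be saved by changing the improvement step or the type of policy (Scherrer & Lesner, 2012; Weisz et al., 2022). It can also be saved in irreducible average-reward problems, at the price of the inverse of the smallest stationary probability, which is at least $N$ (Murthy et al., 2023).

The examples known to us in which $H^2$ occurs fix the source of the errors in advance. Bertsekas and Tsitsiklis (1996, Example 6.4) choose the errors adversarially. Russo (2020), the closest earlier work, obtains them from state aggregation with fixed or on-policy weights. Xi and Xie (2026) treat fitted Q-iteration. Lower bounds against all estimators are known for the evaluation of a single policy (Amortila et al., 2023), but they concern accuracy rather than control.

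The difference matters. Changing the projection weights can save a factor $H$ at a fixed point (Van Roy, 2006). Munos (2003, Section 3.3.1) also discusses the suggestion that a less accurate $V_k$ may give better policies because it has a better shape. So two questions remain: is (1) sharp under its own hypotheses, and could another evaluation step do better?

We answer both. Take $\bar\mu$ uniform and put $q=\min\{1,KC/N\}$. Section 2 replaces $H^2$ in (1) by a multiple of $H(1+qH)$, with the same algorithm and hypotheses. This saves a full factor $H$ once $N\ge KCH$. Section 3 shows that no deterministic, memoryless evaluation rule improves on $\sqrt C\varepsilon H(1+qH)$ by more than a constant factor, for $\gamma\ge1/2$, $K\ge11$ and $30\le C\le N$. In particular, (1) is unimprovable by such rules when $KC\ge N$. The proofs are in Appendices A and B.

## 2. Feature-Dependent Bounds

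Fix a positive distribution $\bar\mu$, and numbers $\varepsilon>0$, $K\ge1$ and $\lambda\in[0,1)$. Distributions are row vectors. The *mixed distribution* of a policy is $\rho^\lambda_\pi=(1-\lambda)\bar\mu(I-\lambda P^\pi)^{-1}$. The following hypotheses are those of the first part of Munos's Theorem 2.

**Hypothesis 1 (Approximation)** *Every policy $\pi$ satisfies $\min_{v\in[\Phi]}\|v-V^\pi\|_{\rho^\lambda_\pi}\le\varepsilon$.*

**Hypothesis 2 (Uniform stochasticity)** *$P(i,a,j)\le C\bar\mu(j)$ for all $i,a,j$.*

Let $\mathcal D$ be the set of distributions $p\le C\bar\mu$. It contains $\bar\mu$ and every next-state distribution. Define

$$\|f\|_{(C)}=\max_{p\in\mathcal D}p|f|,\qquad \zeta=\sqrt{\frac{C}{1-\lambda}}\;\varepsilon,\qquad q=\min\Big\{1,\;C\max_{|D|\le K}\bar\mu(D)\Big\}.$$

Thus $q$ bounds the probability that one transition lands in a given set of $K$ states. For uniform $\bar\mu$ it equals $\min\{1,KC/N\}$.

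**Theorem 1** *Assume Hypotheses 1 and 2. Put $q'=\min\{1,2q\}$ and $\theta=q'/(1-\gamma+\gamma q')$. Every policy $\pi$ satisfies*

$$\|V^*-V^\pi\|_{(C)}\le\theta\,\|V^*-V^\pi\|_\infty+12H\zeta. \tag{2}$$

*Moreover, every run of API, with Bellman residuals $b_k=V_k-T^{\pi_k}V_k$, satisfies*

$$\limsup_{k\to\infty}\|V^*-V^{\pi_k}\|_\infty\le H(1+2qH)\Big(12\zeta+2\limsup_{k\to\infty}\|b_k\|_{(C)}\Big). \tag{3}$$

The reason is that Hypothesis 1 constrains the MDP as well as the features. A policy chooses its action separately in each state, so each state with a consequential choice gives the set of value functions another direction in which to vary. A space of dimension $K$ can follow only $K$ such directions, and a trajectory meets $K$ given states at rate at most $q$. The usual error recursion then contracts by $\gamma\theta$ instead of $\gamma$, and $1/(1-\gamma\theta)\le1+2qH$.

**Remark 1** Inequality (2) involves no algorithm. If $|r|\le R$, then $\theta\le2qH$ and $\|V^*-V^\pi\|_\infty\le2RH$ give

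$$\bar\mu(V^*-V^\pi)\le12H\zeta+4qRH^2\quad\text{for every policy }\pi.$$

Take $\bar\mu$ uniform and let $N\to\infty$ with the other parameters fixed. The hypotheses then force even the worst policy to have average loss $O(H\zeta)$. This limits what can be expected from features designed to fit all value functions at once, as proposed by Bellemare et al. (2019). Section 3.3 treats a weaker hypothesis.

## 3. Limits of Policy Evaluation

### 3.1. Evaluation rules

An **evaluation rule** is any function $\mathcal E$ that maps $(P^\pi,r^\pi,\Phi)$ to an element of $[\Phi]$. API uses it by setting $V_k=\mathcal E(P^{\pi_k},r^{\pi_k},\Phi)$.

A rule is thus deterministic and memoryless: it sees neither the iteration number, nor earlier iterates, nor the actions that $\pi_k$ does not use. It is otherwise unrestricted. It may depend on $N,K,C,\gamma,\varepsilon$, be discontinuous, and compute $V^\pi$ exactly. Examples include:

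- projection of $V^\pi$ in any norm, with weights that may depend on the chain;
- the Temporal Difference solution for any weights and trace parameter, with any convention for singular systems;
- the **quadratic residual (QR) solution**, which minimizes $\|v-T^\pi v\|_{\rho_\pi^\lambda}$ over $[\Phi]$;
- regularized, optimistic or pessimistic versions of these.

From now on $\bar\mu$ is uniform and $\lambda=1/2$. The *minimax loss* is

$$\mathcal L=\inf_{\mathcal E}\ \sup\ \limsup_{k\to\infty}\|V^*-V^{\pi_k}\|_\infty .$$

The supremum runs over all initial policies, and all $N$-state MDPs with at most $K$ features that satisfy Hypotheses 1 and 2.

### 3.2. The minimax loss

**Theorem 2** *Let $1/2\le\gamma<1$, $K\ge11$, $30\le C\le N$, and $q=\min\{1,KC/N\}$. Then*

$$10^{-7}\sqrt C\,\varepsilon H(1+qH)\ \le\ \mathcal L\ \le\ 48\sqrt C\,\varepsilon H(1+qH).$$

*The QR solution achieves the upper bound. The lower bound uses MDPs with at most five actions, which satisfy Hypothesis 1 for all $\lambda\in[0,1)$ simultaneously.*

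The constants are not optimized. For $C=N=30$, the theorem says that thirty states and eleven features suffice to make any rule lose $\Omega(\varepsilon H^2)$, however long the horizon.

A single oscillating example cannot prove the lower bound, since a rule could be tailored to it. We use instead a family of 100 chains, each of which occurs in several MDPs. A rule must give the same answer on a chain in all of these MDPs. If its loss is always small, we obtain a contradiction in three steps.

1. *The rule must be locally consistent.* At certain states its errors must nearly agree with those at neighboring states. Otherwise one extra action makes it stall or take a bad step.
2. *The rule must be inaccurate on most chains.* If it is accurate on two related chains, some MDP makes API alternate between them and overlook a profitable action.
3. *Consistent but inaccurate answers can be exploited.* The features are arranged so that such answers always make one of four equally good actions look much better than the one in use. API keeps switching among these four, and again overlooks the profitable action.

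**Remark 2** The restriction on memory is necessary. A rule that stores all past chains can reach loss $4H\zeta$ (see the end of Appendix B). We make no claim about randomized or time-dependent rules. Nor do we treat the smaller class of MDPs with lower-bounded steady-state distributions, which is the subject of Munos's Theorem 3.

### 3.3. A weaker approximation hypothesis

In view of Remark 1, one may ask for a good fit only on the policies that API can produce, in the manner of Lazaric et al. (2012). The saving of Theorem 1 then disappears, for every rule.

**Theorem 3** *Keep the conditions of Theorem 2. Define $\mathcal L'$ like $\mathcal L$, but require Hypothesis 1 only for the initial policy, for one optimal policy, and for the policies returned by the improvement step on elements of $[\Phi]$. Then*

$$10^{-5}\sqrt C\,\varepsilon H^2\le\mathcal L'\le7\sqrt C\,\varepsilon H^2 .$$

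## 4. Conclusion

Under all-policy approximation and uniform stochasticity, the quadratic horizon term in the loss of API carries the coefficient $\min\{1,KC/N\}$. The classical bound is loose when this coefficient is small, and sharp when it is of order one. In the parameter range of Theorem 2, the QR solution is optimal up to a constant among deterministic, memoryless rules. A better worst-case rate therefore cannot come from another norm, weighting or fixed-point equation applied to the current chain. The minimax loss of randomized or time-dependent memoryless rules is left open.

## A. Proof of Theorem 1

For a possibly randomized policy $\sigma$, write $R^\sigma=(I-\gamma P^\sigma)^{-1}$. The rows of $P^\sigma$ lie in $\mathcal D$. This fact, the Neumann series and the Cauchy–Schwarz inequality give

$$\|P^\sigma f\|_\infty\le\|f\|_{(C)}\le\|f\|_\infty,\qquad \|R^\sigma f\|_{(C)}\le H\|f\|_{(C)},\qquad \|f\|_{(C)}\le\sqrt C\,\|f\|_{\bar\mu}. \tag{4}$$

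Call a vector $W$ *attainable* if $\min_aQ_W(i,a)\le W(i)\le\max_aQ_W(i,a)$ for all $i$.

**Lemma 1** *An attainable vector is the value function of a randomized policy. Its $\bar\mu$-distance to $[\Phi]$ is at most $\zeta/\sqrt C$.*

Proof: Mixing two actions in each state gives a policy $\sigma$ with $T^\sigma W=W$. The value function of a randomized policy is a convex combination of value functions of deterministic policies (Dadashi et al., 2019, Corollary 1). Since $\rho^\lambda_\pi\ge(1-\lambda)\bar\mu$, each of these is within $\varepsilon/\sqrt{1-\lambda}$ of $[\Phi]$ in $\bar\mu$-norm. Distance to a subspace is convex. □

The next lemma uses the familiar count of tight constraints at a vertex, as in lower bounds on the widths of a box (Pinkus, 1985). For a related use of states with nearly equivalent actions, in the setting of action-value features, see Weisz et al. (2023).

**Lemma 2** *Let $V$ and $h\ge0$ be vectors such that, for all $i$,*

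$$\min_aQ_V(i,a)+h(i)\le V(i)\le\max_aQ_V(i,a)-h(i).$$

*Then there is a set $D$ of at most $K$ states with $\|h\mathbf 1_{X\setminus D}\|_{(C)}\le4\zeta$.*

Proof: By Lemma 1, $V=V^\sigma$ for a randomized $\sigma$. Put $h'=(h-2\zeta)_+$. Consider the vectors $f$ such that $|f|\le h'$ and $R^\sigma f$ is $\bar\mu$-orthogonal to $[\Phi]$. They form a nonempty compact polytope, cut out of a box by at most $K$ homogeneous equations.

Let $f$ be a vertex, and let $D=\{i:|f(i)|<h'(i)\}$. If $|D|>K$, the equations have a nonzero solution supported on $D$, along which $f$ can move in both directions. Hence $|D|\le K$.

Let $u=R^\sigma f$. We claim that $W=V+su$ is attainable whenever $|s|\le1$ and $\gamma|s|\,\|u\|_{(C)}\le\zeta$. Since $u=f+\gamma P^\sigma u$,

$$Q_W(i,a)-W(i)=\big[Q_V(i,a)-V(i)\big]-sf(i)+\gamma s\Big(\sum_jP(i,a,j)u(j)-(P^\sigma u)(i)\Big).$$

If $h(i)\ge2\zeta$, the terms after the bracket total at most $h'(i)+2\zeta=h(i)$ in absolute value. So the left side is nonnegative for one action and nonpositive for another. If $h(i)<2\zeta$, then $f(i)=0$, and the left side has mean zero when $a$ is drawn from $\sigma(i)$. This proves the claim.

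For such $s$, Lemma 1 applies to both $V+su$ and $V-su$, so $su$ is within $\zeta/\sqrt C$ of $[\Phi]$. As $u$ is orthogonal to $[\Phi]$, we get $\|su\|_{\bar\mu}\le\zeta/\sqrt C$, and therefore $\|su\|_{(C)}\le\zeta$.

If $\|u\|_{(C)}>\zeta$, the choice $s=\min\{1,\zeta/(\gamma\|u\|_{(C)})\}$ contradicts this, because $\gamma<1$. Thus $\|u\|_{(C)}\le\zeta$, and $\|f\|_{(C)}=\|u-\gamma P^\sigma u\|_{(C)}\le2\zeta$. Finally, $h\le|f|+2\zeta$ outside $D$. □

**Proof of (2).** Put $c=4\zeta/q$ and $\ell=\|V^*-V^\pi\|_\infty$. Let $V$ be the fixed point of the max-norm contraction

$$W\mapsto\max\Big\{\tfrac12\big(T^{\pi^*}W+T^\pi W\big),\ T^{\pi^*}W-c\Big\},$$

where the maximum is componentwise. With $\delta=\frac12(T^{\pi^*}V-T^\pi V)$, we have

$$T^{\pi^*}V-V=\min\{\delta,c\},\qquad V-T^\pi V=2\delta-\min\{\delta,c\}.$$

Both expressions equal $\delta$ where $\delta\le c$, and both are at least $c$ elsewhere. So Lemma 2 applies with $h=|\min\{\delta,c\}|$. Let $D$ be the set it provides. Lemma 1 also gives $V\le V^*$.

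First compare $V$ with $V^*$. We have

$$0\le V^*-V=R^{\pi^*}\min\{\delta,c\}\le R^{\pi^*}\big(h\mathbf 1_{X\setminus D}+c\mathbf 1_D\big).$$

By (4), $\|V^*-V\|_{(C)}\le H(4\zeta+cq)=8H\zeta$.

Next compare $V$ with $V^\pi$. Let $g=(V-V^\pi)_+$ and $G=\|g\|_{(C)}$, so that $g\le\ell$ and $G\le\ell$. Let $E=D\cup\{\delta>c\}$. Since $h=c$ on $\{\delta>c\}$, every $p\in\mathcal D$ has $p(E\setminus D)\le4\zeta/c=q$. Hence $p(E)\le q'$.

Outside $E$, the identity $V-V^\pi=V-T^\pi V+\gamma P^\pi(V-V^\pi)$ gives $g\le h+\gamma G$. Therefore, for $p\in\mathcal D$,

$$pg\le4\zeta+p(E)\,\ell+(1-p(E))\gamma G\le4\zeta+q'\ell+(1-q')\gamma G .$$

Maximizing over $p$ and solving for $G$ yields $G\le4H\zeta+\theta\ell$. Since $0\le V^*-V^\pi\le(V^*-V)+g$, inequality (2) follows. □

**Proof of (3).** Write $l_k=V^*-V^{\pi_k}$. We first recall the one-step inequality of Munos (2003, Lemma 4). Greediness gives

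$$V^{\pi_{k+1}}-V_k=R^{\pi_{k+1}}(T^{\pi_{k+1}}V_k-V_k)\ge-R^{\pi_{k+1}}b_k,$$

$$T^{\pi_{k+1}}V_k\ge T^{\pi^*}V_k=V^*-\gamma P^{\pi^*}l_k+\gamma P^{\pi^*}R^{\pi_k}b_k .$$

Insert both in $V^{\pi_{k+1}}=T^{\pi_{k+1}}V_k+\gamma P^{\pi_{k+1}}(V^{\pi_{k+1}}-V_k)$ and use (4). This gives

$$\|l_{k+1}\|_\infty\le\gamma\|l_k\|_{(C)}+2H\|b_k\|_{(C)} . \tag{5}$$

By (2), $\|l_{k+1}\|_\infty\le\gamma\theta\|l_k\|_\infty+H(12\zeta+2\|b_k\|_{(C)})$. The losses are bounded, as there are finitely many policies. Take upper limits and use $1/(1-\gamma\theta)=1+\gamma q'H\le1+2qH$. □

## B. Proofs of Section 3

### Proof of the upper bound in Theorem 2

We bound the residual as in Munos (2003, Lemma 6). For $\rho=\rho_{\pi_k}^{1/2}$ we have $\rho P^{\pi_k}\le2\rho$. Jensen's inequality then gives $\|P^{\pi_k}f\|_\rho\le\sqrt2\|f\|_\rho$.

Since $v-T^{\pi_k}v=(I-\gamma P^{\pi_k})(v-V^{\pi_k})$, the QR solution has $\|b_k\|_\rho\le(1+\sqrt2)\varepsilon$. As $\rho\ge\bar\mu/2$,

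$$\|b_k\|_{(C)}\le(1+\sqrt2)\,\zeta,\qquad\zeta=\sqrt{2C}\,\varepsilon. \tag{6}$$

By (3), the asymptotic loss is at most $24\sqrt C\varepsilon H(1+2qH)$. □

### The construction

Set

$$n=\lceil N/C\rceil,\qquad m=\min\Big\{n,\Big\lfloor\frac{K-2}9\Big\rfloor\Big\},\qquad\beta=\frac{\gamma m/n}{1-\gamma+\gamma m/n}\le\gamma,$$

$$\omega=\varepsilon\sqrt{C/28},\qquad S=\omega H,\qquad\eta=\frac{\gamma S}{3000},\qquad L=\frac{\eta}{2(1-\beta)} .$$

We have $n\le2N/C$, so $15n\le N$. Also $\lfloor(K-2)/9\rfloor\ge K/20$, so $m/n\ge q/40$. Hence $1/(1-\beta)=1+\gamma Hm/n\ge(1+qH)/80$, and

$$L\ge10^{-7}\sqrt C\,\varepsilon H(1+qH). \tag{7}$$

**States.** An *option* is a pair $o=(j,s)$ with $j\in\{1,2\}$ and $s\in\{-1,1\}$. We write $j'=3-j$. There are fourteen blocks of $n$ states:

- nine *sparse* blocks, namely $\mathsf z$, and $\mathsf a_o,\mathsf b_o$ for each of the four options;
- five *full* blocks, namely $\mathsf y,\mathsf w_1,\mathsf w_2,\mathsf p_1,\mathsf p_2$.

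The remaining $N-14n\ge n$ states form one more block, the *sink*. To *move to a block* means to move to a uniformly chosen state in it. Every transition below is a mixture of such moves, so Hypothesis 2 always holds.

Sink states earn $0$ and move to the sink. In a sparse block, $m$ states are *active*. The others are *idle*: they earn $0$ and move to their own block. All states of a full block are active.

Call a vector $v$ *regular* if it vanishes on the sink and, at each idle state, equals $\gamma$ times its mean over that state's block. Every value function is regular. For a block $x$, let $v_x$ be the mean of $v$ over the active states, and let $\langle v\rangle_x$ be $\gamma$ times its mean over the whole block. For regular $v$,

$$\langle v\rangle_x=\beta v_x\ \ (x\text{ sparse}),\qquad\langle v\rangle_x=\gamma v_x\ \ (x\text{ full}),\qquad\langle v\rangle_{\rm sink}=0 .$$

**Features.** Let $[\Phi]$ consist of the regular vectors that are constant on each full block, have $v_{\mathsf p_j}=\gamma v_{\mathsf w_j}$ for $j=1,2$, and satisfy

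$$v_{\mathsf y}=\sum_o\beta\,(v_{\mathsf a_o}-\beta v_{\mathsf b_o})+\frac{\beta^2\gamma}3\,(v_{\mathsf w_1}+v_{\mathsf w_2}). \tag{8}$$

This space has dimension $9m+2\le K$. One basis $\Phi$ is used for all the MDPs below.

**Chains.** For $o=(j,s)$, let $\nu_o$ give probability $(1+s)/3$ to $\mathsf w_j$, probability $1/3$ to $\mathsf w_{j'}$, and the rest to the sink. Let $\mathcal T=\{0,0.1,0.2,0.3,0.4\}$.

For $o=(j,s)$ and $t=(t_1,t_2)\in\mathcal T^2$, the chain $M(o,t)$ acts as follows at active states. In the table, $h\in\{1,2\}$ and $o'$ is any option.

| Block | Reward | Moves to |
|---|---|---|
| $\mathsf p_h$ | $\omega$ | $\mathsf w_h$ |
| $\mathsf w_h$ | $\omega\,(1-(1-t_h)e^{t_h})$ | $\mathsf p_h$ with probability $(e^{t_h}-1)/\gamma$, otherwise $\mathsf w_h$ |
| $\mathsf b_{o'}$ | $0$ | a block drawn from $\nu_{o'}$ |
| $\mathsf a_{o'}$ | $0$ | $\mathsf b_{o'}$ |
| $\mathsf y$ | $r_o=-s\beta^2\gamma St_j/3$ | $\mathsf a_o$ |
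| $\mathsf z$ | $r_o/5+\gamma S(t_1^2+t_2^2)/2$ | $\mathsf a_o$ with probability $1/5$, each $\mathsf w_h$ with probability $2/5-t_h$, otherwise the sink |

The probabilities are valid because $e^{0.4}-1<1/2\le\gamma$.

Suppose $v_{\mathsf w_h}=S\tau$, and consider the action with parameter $t_h$ at a state of $\mathsf w_h$. Substituting $(1-\gamma)S=\omega$ shows that its value $Q_v$ is

$$S\tau+\omega e^{t_h}(t_h-\tau)\qquad\text{if }v_{\mathsf p_h}=\omega+\gamma v_{\mathsf w_h}, \tag{9}$$

$$S\tau+\omega+\omega e^{t_h}(t_h-\tau-1)\qquad\text{if }v_{\mathsf p_h}=\gamma v_{\mathsf w_h}. \tag{10}$$

The first case covers true value functions, and the second covers elements of $[\Phi]$.

By (9), the value function $V$ of $M(o,t)$ equals $St_h$ on $\mathsf w_h$. It also has $V_{\mathsf a_{o'}}=\beta V_{\mathsf b_{o'}}$. The choice of $r_o$ makes $V_{\mathsf y}=\beta^2\gamma S(t_1+t_2)/3$. So $V$ satisfies (8).

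**Lemma 3** *Consider an MDP on these blocks in which the sink, the idle states and $\mathsf p_1,\mathsf p_2$ behave as above. Suppose that $W=V^\pi$ is constant on $\mathsf y$, satisfies (8), and differs from $W_{\mathsf w_h}$ by at most $\omega$ on each $\mathsf w_h$. Then $\pi$ satisfies the inequality of Hypothesis 1 for every $\lambda$.*

Proof: Replace $W$ by $W_{\mathsf w_h}$ on $\mathsf w_h$ and by $\gamma W_{\mathsf w_h}$ on $\mathsf p_h$. The result lies in $[\Phi]$. It differs from $W$ by at most $\omega$, and not at all on the sink. The sink is absorbing, so its complement has $\rho_\pi^\lambda$-mass at most $14n/N\le28/C$. The error is thus at most $\omega\sqrt{28/C}=\varepsilon$. □

### Proof of the lower bound in Theorem 2

Suppose that a rule $\mathcal E$ has asymptotic loss less than $L$, from every initial policy, on every MDP built below. We derive a contradiction, which proves the bound by (7).

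In these MDPs, all active states of a block have the same ordered list of actions. The improvement step therefore selects the same action at all of them. Short lists can be padded with copies of their first action.

For a chain $M$ of the family, write $V^M$ for its value, $v^M$ for the output of $\mathcal E$, and $u^M=v^M-V^M$. These vectors do not depend on the MDP in which $M$ occurs. For a block $x$, let $e_x$ be the common value of $\gamma P^Mu^M$ at its active states.

**Lemma 4 (Local consistency)** *Let $M=M(o,t)$ and $u=u^M$. Let $x$ be $\mathsf z$, or $\mathsf a_o$, or $\mathsf b_{o'}$ with $o'\ne o$. Then:*

1. *$|e_x|\le L$, that is, $(1-\beta)|e_x|\le\eta/2$;*
2. *$|\langle u\rangle_{x'}-e_x|\le\eta$ if $x'=x$, or $(x,x')=(\mathsf a_o,\mathsf y)$, or $(x,x')=(\mathsf b_{o'},\mathsf a_{o'})$.*

Proof: For part 1, let $x'$ be the sink and $\xi=L$. For part 2, let $\xi=\eta$. Put $\delta=\langle u\rangle_{x'}-e_x$, and suppose that $|\delta|>\xi$.

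Let $\alpha=-\xi\,\mathrm{sign}(\delta)$. Form an MDP from $M$ by giving the active states of $x$ a second action, which earns $V^M_x-\langle V^M\rangle_{x'}+\alpha$ and moves to $x'$.

We check Hypothesis 1. For any policy $\pi$, the vector $d=V^\pi-V^M$ is regular and vanishes on the blocks from which $x$ cannot be reached. More precisely:

- if $x=\mathsf z$, then $d$ is supported on $\mathsf z$;
- if $x=\mathsf a_o$, then $d$ is supported on $\mathsf a_o\cup\mathsf y\cup\mathsf z$, and equals $\beta d_{\mathsf a_o}$ on $\mathsf y$;
- if $x=\mathsf b_{o'}$, then $d$ is supported on $\mathsf b_{o'}\cup\mathsf a_{o'}$, and $d_{\mathsf a_{o'}}=\beta d_{\mathsf b_{o'}}$.

In each case $d\in[\Phi]$ and $d$ vanishes on $\mathsf w_1,\mathsf w_2$. So Lemma 3 applies to $V^\pi$.

Let $M'$ be the chain that uses the new action at all active states of $x$, and now take $d=V^{M'}-V^M$. Then $d_x=\alpha+\langle d\rangle_{x'}$. The last term is $0$ in part 1. In part 2 it is $\beta d_x$, $\gamma\beta d_x$ or $\beta^2d_x$. Since $\eta/(1-\beta^2)\ge L$, in every case $d_x$ has the sign of $\alpha$ and $|d_x|\ge L$.

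Under $v^M$, the value of the new action minus that of the old one is $\alpha+\delta$, which has the sign of $\delta$. Start API at $M$.

If $\delta<0$, API stays at $M$ forever, although $M'$ is better by at least $L$. If $\delta>0$, every iterate is $M$ or $M'$, and $M$ is always followed by $M'$. So $M'$ occurs infinitely often, although it is worse than $M$ by at least $L$. Both cases contradict the assumption on $\mathcal E$. □

For an ordered set $\mathcal S$ of chains from the family, define an MDP $\mathcal M(\mathcal S)$ as follows. Each active state has the actions that it uses in the chains of $\mathcal S$, in that order. The active states of $\mathsf z$ also have a *loop*, which moves to $\mathsf z$ and earns

$$\eta+(1-\beta)\,V_{\min},\qquad\text{where }V_{\min}=\min_{M\in\mathcal S}V^M_{\mathsf z}.$$

**Lemma 5 (The loop is profitable but hard to see)** *In $\mathcal M(\mathcal S)$ we have $V^*_{\mathsf z}\ge V_{\min}+2L$. For each $M\in\mathcal S$, the value of the loop under $v^M$ exceeds that of the action of $M$ at $\mathsf z$ by at most $2\eta$.*

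Proof: Always taking the loop gives the value $V_{\min}+\eta/(1-\beta)=V_{\min}+2L$. The excess under $v^M$ equals

$$\eta+(1-\beta)(V_{\min}-V^M_{\mathsf z})+\langle u^M\rangle_{\mathsf z}-e_{\mathsf z}.$$

By Lemma 4, this is at most $2\eta$. □

**Lemma 6 (Forced inaccuracy)** *Fix $o=(j,s)$ and $t_j$. There is at most one $t_{j'}\in\mathcal T$ for which $M=M(o,t)$ has $|u^M_{\mathsf w_{j'}}|\le S/40$.*

Proof: Suppose that two values $\tau_0\ne\tau_1$ qualify, with chains $M_0$ and $M_1$. These chains differ only at $\mathsf w_{j'}$ and $\mathsf z$, because $r_o$ depends on $t$ only through $t_j$. Consider $\mathcal M(\{M_0,M_1\})$.

We check Hypothesis 1. Let $W$ be the value of any policy, and write $W_{\mathsf w_{j'}}=S\tau$. Averaging (9) over the block shows that $\tau$ is a weighted mean of $\tau_0$ and $\tau_1$. By (9) again, $W$ differs from $S\tau$ on that block by at most $0.4e^{0.4}\omega<\omega$.

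Also $W=St_j$ on $\mathsf w_j$, and $W_{\mathsf a_{o'}}=\beta W_{\mathsf b_{o'}}$ for all $o'$. On $\mathsf y$,

$$W=r_o+\beta^2\gamma\Big(\frac{1+s}3St_j+\frac13W_{\mathsf w_{j'}}\Big)=\frac{\beta^2\gamma}3(W_{\mathsf w_1}+W_{\mathsf w_2}).$$

So (8) holds and Lemma 3 applies.

Now apply the improvement step to $v^{M_0}$. Write $v^{M_0}_{\mathsf w_{j'}}=S\hat\tau$ and $\Delta=|\tau_1-\tau_0|\in[0.1,0.4]$. Then $|\hat\tau-\tau_0|\le1/40\le\Delta/4$. By (10), the gain from switching to the action of $M_1$ at $\mathsf w_{j'}$ is

$$\omega\int_{\tau_0}^{\tau_1}e^x(x-\hat\tau)\,dx\ \ge\ \omega\int_0^\Delta e^{\tau_0\pm x}\Big(x-\frac\Delta4\Big)dx,$$

where $\pm$ is the sign of $\tau_1-\tau_0$. The positive part of $x-\Delta/4$ has nine times the area of its negative part, and the exponential weight varies by a factor at most $e^{0.4}$. So this gain is positive.

At $\mathsf z$, the gain from switching to the action of $M_1$ is

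$$\gamma S\int_{\tau_0}^{\tau_1}(x-\hat\tau)\,dx\ \ge\ \frac{\gamma S\Delta^2}4\ \ge\ \frac{\gamma S}{400}\ >\ 2\eta .$$

By Lemma 5, this action also beats the loop. Hence $M_0$ is followed by $M_1$, and by symmetry $M_1$ is followed by $M_0$. One of the two has loss at least $2L$, a contradiction. □

**End of the proof.** By Lemma 6, each of the four options rules out at most five of the 25 pairs $t$. So some $t$ satisfies

$$\big|u^{M(o,t)}_{\mathsf w_{j'}}\big|>S/40\qquad\text{for all four options }o=(j,s). \tag{11}$$

Fix this $t$, and let $\mathcal S$ consist of the four chains $M(o,t)$. They differ only at $\mathsf y$ and $\mathsf z$. They have the same value function $V$, since $r_o+\beta V_{\mathsf a_o}$ does not depend on $o$. Every policy of $\mathcal M(\mathcal S)$ therefore has value $V$ outside $\mathsf z$, and Lemma 3 gives Hypothesis 1.

We show that API never leaves $\mathcal S$. Let the current chain be $M=M(o,t)$, with $o=(j,s)$, and let $u=u^M$. For each option $o'$, put

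$$A_{o'}=\langle u\rangle_{\mathsf a_{o'}},\qquad B_{o'}=\langle u\rangle_{\mathsf b_{o'}}=e_{\mathsf a_{o'}},\qquad G_{o'}=e_{\mathsf b_{o'}}.$$

Put also $G=\frac\gamma3(u_{\mathsf w_1}+u_{\mathsf w_2})$. Both $v^M$ and $V$ satisfy (8), so

$$u_{\mathsf y}=\sum_{o'}(A_{o'}-\beta B_{o'})+\beta^2G. \tag{12}$$

For $o'\ne o$, Lemma 4 at $\mathsf b_{o'}$ gives

$$|A_{o'}-G_{o'}|\le\eta,\qquad|B_{o'}-G_{o'}|\le\eta,\qquad(1-\beta)|G_{o'}|\le\eta/2.$$

Hence $|A_{o'}-\beta B_{o'}|\le5\eta/2$. Lemma 4 at $\mathsf a_o$ gives

$$|A_o-B_o|\le\eta,\qquad|\gamma u_{\mathsf y}-B_o|\le\eta,\qquad(1-\beta)|B_o|\le\eta/2.$$

Hence $|A_o-\beta B_o|\le3\eta/2$ and $|A_o-\gamma u_{\mathsf y}|\le2\eta$. By (12), $|u_{\mathsf y}-\beta^2G|\le9\eta$.

The two options $(j',\pm1)$ differ from $o$ and satisfy

$$G_{(j',\pm1)}=G\pm\frac\gamma3\,u_{\mathsf w_{j'}}.$$

Averaging them shows that $(1-\beta)|G|\le\eta/2$. Since $1-\gamma\beta^2\le3(1-\beta)$, the current option satisfies

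$$A_o\le G+2\eta+9\eta+\tfrac32\eta=G+12.5\,\eta.$$

By (11), one of the options $o'=(j',\pm1)$ satisfies

$$A_{o'}\ge G+\frac{\gamma S}{120}-\eta=G+24\,\eta .$$

Under $v^M$, the action indexed by $o'$ has value $V_{\mathsf y}+A_{o'}$ at $\mathsf y$. At $\mathsf z$ its value is $A_{o'}/5$ plus a term independent of $o'$. The best of these actions at $\mathsf z$ therefore exceeds the current one by at least $11.5\eta/5>2\eta$. By Lemma 5, it beats the loop.

So $\mathsf y$ and $\mathsf z$ both select the first option that maximizes $A_{o'}$, and the next chain is again in $\mathcal S$. By Lemma 5, every iterate has loss at least $2L$. This is the required contradiction. □

### Proof of Theorem 3

For the upper bound, (6) holds for every iterate, and (5) does not use Hypothesis 1. Bounding $\|l_k\|_{(C)}$ by $\|l_k\|_\infty$ in (5) gives an asymptotic loss of at most $2(1+\sqrt2)\sqrt{2C}\,\varepsilon H^2\le7\sqrt C\varepsilon H^2$. This is Munos's bound (1).

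For the lower bound, run the construction with $m=n$, so that $\beta=\gamma$. Keep only those vectors of $[\Phi]$ that are constant on every block. They form a space of dimension 11.

In each MDP used above, the initial policy, all outputs of the improvement step, and some optimal policy are constant on blocks. So are their value functions, and so are the approximations built in Lemma 3. The weakened hypothesis therefore holds for the smaller space.

The outputs of the rule still lie in the original space, so the rest of the proof is unchanged. It gives the lower bound $L=\gamma\omega H^2/6000\ge10^{-5}\sqrt C\varepsilon H^2$. □

### Proof of the claim in Remark 2

This is a column generation argument. Let $W_k$ be the optimal value when each state is restricted to the actions it used in $\pi_0,\dots,\pi_k$. It can be computed from the stored chains, and it is the value of a policy. Let $V_k$ be its $\bar\mu$-projection on $[\Phi]$, so that $\|V_k-W_k\|_{(C)}\le\zeta$.

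Greediness gives $T^{\pi_{k+1}}W_k\ge T^\pi W_k-2\zeta$ for every policy $\pi$. Since $W_{k+1}\ge T^{\pi_{k+1}}W_k$, the choice $\pi=\pi^*$ yields $\limsup_k\|V^*-W_k\|_\infty\le2H\zeta$. Choosing instead the policy with value $W_k$ yields $V^{\pi_{k+1}}\ge W_k-2H\zeta$. The asymptotic loss is thus at most $4H\zeta$. □
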